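# Multi-Item Lot-Sizing with Setup Times and Preceding Inventory: Quasi-Polynomial Algorithms, Reformulations, and Lower Bounds for Fixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller, Nemhauser and Savelsbergh gave a polynomial algorithm and a compact linear reformulation for PIC, a single-period model with preceding inventory in which $P$ items share a demand $d$, a setup time $t$ and a capacity $c$. We determine what remains of these results over $T$ periods, with costs that depend on the item and the period. Fix $t,d,c$ and let $P,T\le n$. If $c\le t+d$, both results carry over. For every triple with $c>t+d$, the smallest extended formulation of the convex hull has worst-case size $n^{\Theta(\log n)}$. For rational data the problem is then solvable in time $n^{O(\log n)}$ and, under the Exponential Time Hypothesis, not in time $n^{o(\log n)}$. Under that hypothesis it is therefore neither polynomial nor $\mathcal{NP}$-hard. When $c$ is part of the input, the problem is strongly $\mathcal{NP}$-hard, even without preceding inventory. We also show that the known quadratic formulation of PIC has optimal worst-case size.

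**Keywords:** Mixed integer programming, production planning, capacitated lot-sizing, setup times, extended formulations, quasi-polynomial time

## 1 Introduction

Miller, Nemhauser and Savelsbergh [2001] approached multi-item capacitated lot-sizing with setup times (MCL) through a single-period relaxation in which the entering inventory is a variable. They called the case of equal demands and equal setup times PIC. They solved PIC in polynomial time and derived from their algorithm a linear formulation of size $O(P^2)$. In this paper we study the same model over $T$ periods. We call it MPIC:

$$\min\ \sum_{i=1}^P\sum_{\tau=1}^T\left(p^i_\tau x^i_\tau+q^i_\tau y^i_\tau\right)+\sum_{i=1}^P\sum_{\tau=0}^T h^i_\tau s^i_\tau \tag{1}$$

subject to, for all items $i$ and periods $\tau$,

$$s^i_{\tau-1}+x^i_\tau=d+s^i_\tau, \tag{2}$$

$$\sum_{i=1}^P\left(x^i_\tau+ty^i_\tau\right)\le c, \tag{3}$$

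$$x^i_\tau\le(c-t)y^i_\tau, \tag{4}$$

$$x,s\ge0,\qquad y^i_\tau\in\{0,1\}. \tag{5}$$

Here $x$ is production, $y$ indicates setups, $s$ is stock, and $s^i_0$ is the preceding inventory. We assume $d>0$, $c>t\ge0$ and $h\ge0$. Taking $T=1$ gives PIC. Adding $s^i_0=0$ for all $i$ gives MCL with constant data.

Does the tractability of PIC come from its constant data or from its single period? The answer depends on

$$\rho=\frac{c-t}{d},\qquad \mu=\frac{\rho}{\rho-1},\qquad \kappa=\min\{P,\ 1+\log_\mu T\}.$$

If $\rho\le1$, we leave $\mu$ undefined and put $\kappa=1$. For $\rho>1$ we have

$$(\rho-1)\ln T\le\log_\mu T\le\rho\ln T. \tag{6}$$

Our main results are as follows.

* MPIC has an extended formulation of size $(2PT)^{O(\min\{\kappa,T\})}$ and, for rational data, an algorithm using that many arithmetic operations.
* If $1<\rho\le T^{1/200}$, every extended formulation has size $T^{\Omega(\kappa)}$. The two bounds match when also $P\le T$. This needs no complexity assumption.
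* Fix any rational $t,d,c$ with $c>t+d$. Under the Exponential Time Hypothesis (ETH), the quasi-polynomial running time is optimal up to the constant in the exponent.

The upper bound holds because only logarithmically many items can run out of stock before the last period. The others can be merged into logarithmically many groups. For the lower bound, we use each item that runs out to impose one linear equation on a set of binary choices.

For one item with constant capacity, Florian and Klein [1971] gave a polynomial algorithm and Pochet and Wolsey [1993] a compact formulation; see Mehiri et al. [2026] for recent single-item work. Miller and Wolsey [2003] gave tight formulations for several multi-item discrete lot-sizing models. Multi-item capacitated lot-sizing with varying data is $\mathcal{NP}$-hard (Bitran and Yanasse [1982], Chen and Thizy [1990]). Akartunalı et al. [2016] used two-period hulls computationally. Algorithms for block-structured integer programs (see Knop et al. [2018]) apply when both the horizon and the coefficients are bounded. We know of no earlier classification of the constant-data model, and of no other lot-sizing model whose complexity has been shown to be quasi-polynomial with a matching lower bound.

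The paper is organized as follows. Section 2 describes the extreme points of the convex hull and constructs a family of faces. Section 3 gives the algorithm and the hardness results. Section 4 determines the size of reformulations. Section 5 treats short horizons, including PIC itself. We close with some open questions.

## 2 Polyhedral Results for MPIC

Let $X(P,T)$, or simply $X$, be the set defined by (2)–(5), and write $[n]=\{1,\dots,n\}$. Each feasible $y$ defines a pointed polyhedron. These polyhedra share one recession cone, generated by the vectors $r^i$ that raise every stock of item $i$ by one. Hence $\operatorname{conv}(X)$ is a pointed polyhedron. Every point of $X$ satisfies

$$\sum_{i=1}^P x^i_\tau\le\rho d,\qquad \tau\in[T]. \tag{7}$$

Let $G(n)=\{k_1c+k_2t+k_3d: k\in\mathbb Z^3,\ \|k\|_\infty\le n\}$.

**Proposition 1 (Extreme Points)** *At every extreme point of $\operatorname{conv}(X)$, all components of $x$ and $s$ lie in $G(PT)$.*

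**Proof:** Fix $y$. Then (4) either deletes a variable or follows from (3), and what remains is an uncapacitated flow problem. Node $(i,\tau)$ has demand $d$, and node $\tau$ has supply $c-t\sum_i y^i_\tau$. A root supplies the initial stocks and receives the final stocks and the unused capacity. The support of an extreme flow is a forest. So each arc flow is, up to sign, the net supply of a node set that excludes the root. □

For $I\subseteq[P]$, let $x(I,k)$ be the total production of the items of $I$ in the last $k$ periods. By (2),

$$s^i_{T-k}=s^i_T+kd-x(\{i\},k). \tag{8}$$

**Definition 1** *Given a point of $X$, a set $I$ is* light *if $x(I,k)\le kd$ for all $k\in[T]$. Otherwise it is* heavy.

If $i$ belongs to a light set, (8) shows that $s^i_T$ is the smallest stock of $i$. We can then add or subtract $s^i_Tr^i$ without leaving $X$. Thus, at an extreme point,

$$s^i_T=0\quad\text{for every item } i \text{ of a light set}. \tag{9}$$

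**Lemma 2** *If $\rho>1$ and $T\ge2$, a point of $X$ has at most $2+3\log_\mu T$ pairwise disjoint heavy sets.*

**Proof:** Let $I_1,\dots,I_m$ be disjoint, with $x(I_j,k_j)>k_jd$ and $k_1\le\dots\le k_m$. Put $S_l=k_1+\dots+k_l$. By (7),

$$dS_l<\sum_{j\le l}x(I_j,k_j)\le x([P],k_l)\le\rho dk_l.$$

Hence $S_{l-1}=S_l-k_l<S_l/\mu$, and $S_m<\rho T$. If $m\ge\lceil\rho\rceil$, then $S_{\lceil\rho\rceil}\ge\rho$, and so $\mu^{m-\lceil\rho\rceil}<T$. In all cases $m\le\rho+1+\log_\mu T$. Finally, (6) gives $\rho-1\le2\log_\mu T$. □

**Proposition 3 (Grouping)** *Let $T\ge2$. For every point of $X$, the set $[P]$ can be partitioned into at most $6\kappa$ intervals, each of which is light or a singleton.*

**Proof:** If $\rho\le1$, then $[P]$ is light by (7). Otherwise, while the remaining items form a heavy set, remove their shortest heavy initial interval. Split this interval into its last item and the rest, which is light. At the end a light interval remains. After discarding empty intervals, we have at most $P$ intervals, and at most $5+6\log_\mu T$ by Lemma 2. □

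We now show that the logarithm in Lemma 2 can be fully exploited. For $\rho>1$ put $\gamma=\lceil\max\{\rho,\mu\}\rceil$.

**Proposition 4 (Faces that Encode Equations)** *Let $\rho>1$. Let $A\in\mathbb Z_+^{m\times n}$ have entry sum $a$, and let $b\in\{0,\dots,a\}^m$. Suppose that*

$$P\ge m+1,\qquad T\ge3\gamma\mu^m(a+n+m). \tag{10}$$

*Then $\operatorname{conv}\{\beta\in\{0,1\}^n:A\beta=b\}$ is an affine image of a face of $\operatorname{conv}(X)$ on which all final stocks are zero.*

**Proof:** Scale so that $d=1$. For integer $k$ define

$$w_k=\lceil k/\rho\rceil-\lceil(k-1)/\rho\rceil\in\{0,1\}.$$

The sequence $w_1,w_2,\dots$ is the setup pattern of an item that starts without stock and makes full batches as late as possible. Note that $w_0=0$ and $w_1=1$. The sum of $\gamma$ consecutive terms differs from $\gamma/\rho$ by less than one, and $1\le\gamma/\rho\le\gamma-1$. So any $\gamma$ consecutive terms include both a 0 and a 1.

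We call items $1,\dots,m$ *counters*. Item $m+1$ is the *switch*, and its variables carry the superscript $*$.

*Layout of the horizon.* Let $a_l$ be the sum of column $l$ of $A$. The last $K_0=3\gamma(a+n)$ periods are divided as follows. For $l=1,\dots,n$ in turn, there is a *window* of $2\gamma(a_l+1)$ periods followed by a *gap* of $\gamma$ periods. A *tail* of $\gamma a$ periods ends the horizon.

The $k$th period of a window is a *slot* if $(w_{k-1},w_k)=(0,1)$. Any $2\gamma$ consecutive periods of a window contain a slot. We can therefore assign $A_{jl}$ slots of window $l$ to counter $j$, using no slot twice.

For $j\in[m]$, let $K_j$ be the least integer with $K_j\ge\mu K_{j-1}$ and $w_{K_j}=0$. Then $K_j\le\mu K_{j-1}+\gamma$, so $K_m\le\mu^m(K_0+m\gamma)\le T$. Put

$$n_j=\lceil K_j/\rho\rceil-1-b_j.$$

Since $K_j>K_0\ge\rho b_j$, we have $n_j\ge0$. *Ramp* $j$ consists of the $n_j+1$ periods starting with period $T-K_j+1$. Since $n_j<K_j/\rho\le K_j-K_{j-1}$, the ramps are disjoint and precede the first window.

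*The face.* We first impose the following equations.

(a) $s^i_T=0$ for every item $i$, and $s^j_{T-K_j}=0$ for every counter $j$.

(b) $y^i_\tau=0$, except for the switch in the last $K_0$ periods and for each counter in its own ramp and slots.

(c) $x^i_\tau=\rho y^i_\tau$ for every item in every window period.

(d) $\sum_i x^i_\tau=\rho$ in every assigned slot, and in every period of a ramp except its first.

(e) $s^*_{\tau-1}+y^*_\tau=1$ in the first period $\tau$ of every window.

Each of these sets a valid inequality to equality. For (e), it is the simplest $(l,S)$ inequality of Barany et al. [1984]. Hence (a)–(e) define a face.

Consider a point of $X$ on this face. Let $\beta_l$ be the stock of the switch on entering window $l$. By (e), $\beta_l\in\{0,1\}$. Let $z_{lk}$ be the number of setups of the switch in the first $k$ periods of that window. Nonnegativity of stock gives $\beta_l+\rho z_{lk}\ge k$. Therefore

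$$z_{lk}\ \ge\ \lceil(k-\beta_l)/\rho\rceil=\lceil k/\rho\rceil-w_k\beta_l. \tag{11}$$

(This dependence of many roundings on one stock is the mixing structure of Günlük and Pochet [2001].) The inequalities (11) are linear and valid on the face. Setting all of them to equality gives a smaller face $F$. We claim that $\beta$ maps $X\cap F$ onto the binary solutions of $A\beta=b$. Since $F=\operatorname{conv}(X\cap F)$, this proves the proposition.

*Every point of $X\cap F$ gives a solution.* In the $k$th period of window $l$, the switch has setup variable $w_{k-\beta_l}$. In a slot this equals $1-\beta_l$. By (b)–(d), the counter assigned to the slot therefore produces $\rho\beta_l$ there.

Let $\hat x$ be the production of counter $j$ in the first period of its ramp. The counter enters this period without stock, so $1\le\hat x\le\rho$. Its balance over the last $K_j$ periods reads

$$K_j=\hat x+\rho\left(n_j+(A\beta)_j\right).$$

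Thus $\lceil K_j/\rho\rceil=1+n_j+(A\beta)_j$, which says $(A\beta)_j=b_j$.

*Every solution occurs.* Let $A\beta=b$ and put $\beta_{n+1}=0$. The switch starts with stock $T-K_0+\beta_1$. In window $l$ it makes full batches according to $w_{k-\beta_l}$, which keeps its stock in $[0,\rho)$. Suppose that it leaves the window with stock $\sigma$. In each period of the following gap it makes $1+(\beta_{l+1}-\sigma)/\gamma$. This amount lies in $[0,\rho]$, and it moves the stock linearly to $\beta_{l+1}$. In the tail the switch makes one unit per period.

Counter $j$ starts with stock $T-K_j$. In the first period of its ramp it makes $K_j-\rho(\lceil K_j/\rho\rceil-1)$, which lies in $(1,\rho]$ because $w_{K_j}=0$. It makes $\rho$ in the other ramp periods, and $\rho\beta_l$ in each of its slots of window $l$. Its stock is nonnegative through the ramp, and its final stock is zero. After the ramp it makes $\rho b_j\le\gamma a$ in total, none of it in the tail. By (8), its stock remains nonnegative.

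All other items start with stock $T$ and are never set up. At most one item is set up in each period, so (3) holds. The point satisfies (a)–(e), and it satisfies (11) with equality. □

The next lemma transfers this construction to MCL. Let $X_0(P,T)$ be the set of points of $X(P,T)$ with zero initial stocks.

**Lemma 5** *Let $c\ge P(t+d)+d$ and $T'\ge(P+1)T$. Every point of $X(P,T)$ with zero final stocks is the restriction of a point of $X_0(P,T')$ to its last $T$ periods.*

**Proof:** The given point has $s^i_0\le Td$. In each of the first $T'-T\ge PT$ periods, produce $d+s^i_0/(T'-T)$ of each item $i$. This uses capacity at most $P(t+d)+d$ per period. □

## 3 Complexity

We first express MPIC as a shortest path problem, and then show that the resulting algorithm is essentially optimal.

**Proposition 6** *There are an acyclic digraph of size $(2PT)^{O(\min\{\kappa,T\})}$ and an affine map with the following properties. The incidence vector of every source–sink path is mapped into $X$, and every extreme point of $\operatorname{conv}(X)$ is the image of such a vector.*

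**Proof:** For the exponent $O(T)$, process the items one at a time. A node records the current item and the capacity used so far in each period. An arc chooses a feasible plan for that item, with $x$ and $s$ in $G(PT)$, that fits in the remaining capacity. All recorded numbers lie in $G(2P^2T^2)$, and Proposition 1 applies.

For the exponent $O(\kappa)$ we may assume $T\ge2$. The first arc chooses a partition of $[P]$ into at most $6\kappa$ intervals. It also chooses, for each interval $I$, a nonnegative $e_I\in G(PT)$, with $e_I=0$ unless $I$ is a singleton. It sets $s^i_T=e_I$ for $i\in I$.

We then process the periods $\tau=T,\dots,1$, and within each period the items $i=1,\dots,P$. A node records

* the initial choice and the current pair $(\tau,i)$,
* the capacity used so far in period $\tau$, and
* the total production chosen so far for each interval.

An arc chooses $y^i_\tau\in\{0,1\}$ and $x^i_\tau\in G(PT)$ with $0\le x^i_\tau\le(c-t)y^i_\tau$. It is present if the capacity used stays at most $c$ and the total for the interval $I\ni i$ stays at most $e_I+(T-\tau+1)d$. A node consists of $O(\kappa)$ indices and $O(\kappa)$ elements of $G(2P^2T^2)$, which gives the size bound.

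A path determines $x$, $y$ and the final stocks linearly, and the other stocks through (8). These stocks are nonnegative because $x(\{i\},k)\le x(I,k)\le e_I+kd$. So every path gives a point of $X$.

Conversely, given an extreme point, use the partition of Proposition 3 and take $e_{\{i\}}=s^i_T$ for the singletons. By Proposition 1, (8) and (9), the corresponding path is present. □

Since $h\ge0$, some extreme point is optimal. A shortest path computation therefore gives

**Theorem 7** *MPIC with rational data can be solved with $(2PT)^{O(\min\{\kappa,T\})}$ arithmetic operations on numbers of polynomial length. In particular, it is polynomially solvable if $c\le t+d$. For any fixed $t,d,c$, it can be solved with $(2PT)^{O(1+\log T)}$ operations.*

For the lower bounds we turn the face of Proposition 4 into an objective function.

**Lemma 8** *In the setting of Proposition 4, let $d=1$ and let $D$ be a common denominator of $t$ and $c$. One can compute nonnegative integer costs and a threshold such that the optimal value of MPIC is at most the threshold if and only if $A\beta=b$ has a binary solution. The costs and the computing time are polynomially bounded in $P,T,D$ and $c$.*

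**Proof:** Let $\Phi_1$ be the sum of the slacks of the inequalities in (a)–(e). Let $\Phi_2$ be the sum of the slacks of (11). Both have nonnegative coefficients on $y$ and $s$. On $X$ we have $\Phi_1\ge0$ and $\Phi_2\ge-T^2$. Put

$$\Phi=D(T^2+1)\Big(\Phi_1+2\sum_i s^i_T\Big)+\Phi_2.$$

By Proposition 1, at an extreme point either $\Phi_1=0$ or $\Phi_1\ge1/D$. So $\Phi$ is zero on $F$ and positive at every extreme point outside $F$. Its minimum is therefore zero if $F\ne\emptyset$, and positive otherwise.

Each $x$ variable has coefficient at least $-2$ in $\Phi_1$. In the term $2\sum_i s^i_T$, substitute $s^i_T=s^i_0+\sum_\tau x^i_\tau-T$. All coefficients of $\Phi$ then become nonnegative integers, and the negative of its constant term is the threshold. □

We use ETH in the following form (Impagliazzo et al. [2001]). For some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta\nu})$, where $\nu$ is the number of variables plus the number of clauses.

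**Theorem 9** *Fix rational $t,d,c$ with $c>t+d$, and assume ETH.*

1. *MPIC cannot be solved in time $(PT)^{o(\log PT)}$, even with nonnegative costs bounded by a polynomial in $PT$.*
2. *There is an $\varepsilon>0$ such that, for every sufficiently large fixed $P$, MPIC with such costs cannot be solved in time $O(T^{\varepsilon P})$.*
3. *MPIC is not $\mathcal{NP}$-hard.*

**Proof:** Scale so that $d=1$. Given a formula, introduce a binary variable for each literal, and require complementary literals to sum to 1. For each clause, require its three literals and two new binary variables to sum to 3. This gives $\nu$ equations in $2\nu$ variables, and every left-hand side lies in $\{0,\dots,5\}$.

Divide the equations into $m$ groups of at most $\lceil\nu/m\rceil$. As in the standard reduction to subset sum, combine each group into one equation with multipliers $1,6,36,\dots$. The new system has the same binary solutions, and its entry sum is at most $m6^{\lceil\nu/m\rceil}$. By Lemma 8, satisfiability reduces to MPIC with

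$$P=m+1,\qquad T=O\left(\nu\,\mu^m\,6^{\nu/m}\right).$$

With $m=\lceil\sqrt\nu\rceil$ we have $PT=2^{O(\sqrt\nu)}$. An algorithm as in part 1 would then solve 3-SAT in time $2^{o(\nu)}$.

With $m$ fixed and large, an algorithm as in part 2 would solve 3-SAT in time $2^{O(\varepsilon\nu)}$. This contradicts ETH for small $\varepsilon$.

Finally, if MPIC were $\mathcal{NP}$-hard, Theorem 7 would solve 3-SAT in quasi-polynomial time. □

**Proposition 10** *Fix rational $t\ge0$ and $d>0$. If $c$ is part of the input, MPIC is strongly $\mathcal{NP}$-hard. This remains true with nonnegative costs and zero initial stocks.*

**Proof:** Scale so that $d=1$, and use the $\nu$ equations above without combining them. Take $P=\nu+1$ and $c=(P+1)(t+1)$. Then $\rho\ge P+1$, so $\mu^\nu\le(1+1/P)^\nu<3$. Hence (10) holds with $T$ polynomial in $\nu$, and Lemma 8 applies. To obtain zero initial stocks, prepend $PT$ periods at no further cost and use Lemma 5. □

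## 4 Reformulations of MPIC

The main result of this section is that the formulation obtained from Proposition 6 has essentially the smallest possible size.

The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set has $Q$ as an affine image. We use three standard facts (see Yannakakis [1991]).

* Extension complexity does not increase on passing to a face or an affine image.
* $\operatorname{xc}([0,1]^k)\ge k$.
* A matrix of slacks of valid inequalities for $Q$, evaluated at points of $Q$, is a sum of at most $\operatorname{xc}(Q)+1$ nonnegative matrices of rank one.

**Proposition 11** $\operatorname{xc}(\operatorname{conv}(X))\le(2PT)^{O(\min\{\kappa,T\})}$.

**Proof:** As in Martin et al. [1990], take the polytope of unit source–sink flows in the digraph of Proposition 6. Its vertices are the paths. Its affine image, plus the cone generated by $r^1,\dots,r^P$, is $\operatorname{conv}(X)$. □

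For the lower bound we need a system with few equations and large extension complexity. By Bollobás [1988], for every large integer $r$ there is a cubic graph $H=(V,E)$ with $|V|=50r$ in which every $U\subseteq V$ with $|U|\le|V|/2$ has a cut $\delta(U)$ of at least $|U|/6$ edges. Put $g=|E|=75r$.

Deleting at most $2r$ edges from $H$ leaves a component with more than half of the vertices. Otherwise some union of components would have between $|V|/4$ and $|V|/2$ vertices, and its cut would have at least $50r/24>2r$ edges.

Given a labeling $\xi\in[N]^E$, a vertex $v$ and $\alpha\in[N]^{\delta(v)}$, let $\beta_{v,\alpha}=1$ if $\xi$ agrees with $\alpha$, and $\beta_{v,\alpha}=0$ otherwise. Let $Q(r,N)$ be the convex hull of these vectors $\beta$. They are exactly the binary solutions of

$$\sum_\alpha\beta_{v,\alpha}=1\quad(v\in V),\qquad \sum_\alpha\alpha_e\beta_{u,\alpha}+\sum_\alpha(N-\alpha_e)\beta_{v,\alpha}=N\quad(e=uv\in E). \tag{12}$$

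In the notation of Proposition 4, this system has $m=125r$ and $a+n+m\le375rN^4$.

**Lemma 12** *If $r$ is sufficiently large and $N\ge g^{16}$, then $\operatorname{xc}(Q(r,N))\ge N^{r/8}$.*

Bounds of this kind are known from the lifting theorems of Chan et al. [2016] and Kothari et al. [2017]. We give a direct proof of the form that we need. The parity inequalities follow Göös, Jain and Watson [2018], and the signed weights come from Grigoriev [2001]. The partition of rectangles is that of Göös et al. [2016] and Göös, Pitassi and Watson [2017]. The last step is the hyperplane separation bound (see Rothvoss [2017]).

**Proof:** All expectations are uniform. For $z\in\{\pm1\}^E$ and $S\subseteq E$, write $z^S=\prod_{e\in S}z_e$, and write $z_S$ for the restriction of $z$ to $S$.

*A slack matrix.* Choose signs $\sigma_v$, $v\in V$, with product $-1$, and put $\sigma^U=\prod_{v\in U}\sigma_v$. Define

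$$f(z)=\sum_{v\in V}\frac{1-\sigma_vz^{\delta(v)}}2-1.$$

Since $\prod_v\sigma_vz^{\delta(v)}=-1$, we have $0\le f\le g$.

For $\eta\in\{\pm1\}^{E\times[N]}$, let $\eta(\xi)=(\eta_{e,\xi_e})_{e\in E}$. For fixed $\eta$, the value $f(\eta(\xi))$ is an affine function of the vector $\beta$ of $\xi$. Hence the matrix with entries $f(\eta(\xi))$ is a sum of $R\le\operatorname{xc}(Q(r,N))+1$ nonnegative rank-one matrices.

*Weights.* Define

$$W(z)=\sum_{U\subseteq V:\ |U|<|V|/2}\sigma^Uz^{\delta(U)}.$$

Then $|W|\le2^g$. The cuts in this sum are distinct because $H$ is connected. Thus $\mathbb E[W]=1$ and $\mathbb E[Wz^{\delta(v)}]=\sigma_v$, which gives

$$\mathbb E[Wf]=-1. \tag{13}$$

Let $|J|\le2r$. Conditioning on $z_J$ keeps the terms with $\delta(U)\subseteq J$. These sets $U$ are the unions of components $K$ of $H-J$ other than the largest. Therefore

$$\mathbb E[W\mid z_J]=\prod_K\left(1+\sigma^Kz^{\delta(K)}\right)\ge0. \tag{14}$$

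*Rectangles.* We claim that, for every set $\Xi$ of labelings and every set $Y$ of vectors $\eta$,

$$\mathbb E\left[W(\eta(\xi))\,\mathbf 1_\Xi(\xi)\,\mathbf 1_Y(\eta)\right]\ge-2\cdot4^gN^{-r/4}. \tag{15}$$

While the remaining part of $\Xi$ has density greater than $N^{-r/2}$ in $[N]^E$, we remove a piece as follows. Choose an inclusion-maximal $J\subseteq E$ such that some value of $\xi_J$ is shared by at least a fraction $N^{-|J|/2}$ of the remaining labelings. The empty set qualifies, so $J$ exists. These labelings form the piece $\Xi'$.

The density of $\Xi'$ exceeds $N^{-|J|/2-r/2}$ and is at most $N^{-|J|}$. Hence $|J|<r$. By maximality, for $S\subseteq E\setminus J$, every value of $\xi_S$ has frequency at most $N^{-|S|/2}$ in $\Xi'$.

Expand $W(z)=\sum_{S\subseteq E\setminus J}W_S(z_J)z^S$, where $W_S=\mathbb E[Wz^S\mid z_J]$. Always $|W_S|\le2^g$. For $|S|\le r$, applying (14) to $J\cup S$ gives $|W_S|\le W_\emptyset$.

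Let $F_S(\eta)$ be the average of $\eta(\xi)^S$ over $\xi\in\Xi'$. This is a multilinear polynomial of degree $|S|$ whose coefficients are the frequencies just bounded. So $\|F_S\|_2\le N^{-|S|/4}$.

Bonami's inequality states that $\|\phi\|_p\le(p-1)^{k/2}\|\phi\|_2$ for $p\ge2$ and every polynomial $\phi$ of degree at most $k$ in independent uniform signs (O'Donnell [2014], Theorem 9.21). Put $\Psi=\sum_{1\le|S|\le r}|F_S|$. Since $N^{1/8}\ge g^2\ge2g\sqrt{2r}$,

$$\|\Psi\|_{2r}\le\sum_{k\ge1}\left(g\sqrt{2r}\,N^{-1/4}\right)^k\le N^{-1/8}.$$

In particular, $\mathbb E[(\Psi-1)^+]\le\mathbb E[\Psi^{2r}]\le N^{-r/4}$.

For fixed $\eta$, the vector $\eta(\xi)_J$ is constant on $\Xi'$. The average of $W(\eta(\xi))$ over $\Xi'$ is therefore at least

$$W_\emptyset(1-\Psi)-2^g\sum_{|S|>r}|F_S|\ \ge\ -2^g\Big((\Psi-1)^++\sum_{|S|>r}|F_S|\Big).$$

The right-hand side is nonpositive, and its expectation is at least $-4^gN^{-r/4}$. So, whatever $Y$ is, the pieces together contribute at least $-4^gN^{-r/4}$ to the left side of (15). The labelings left over contribute at least $-2^gN^{-r/2}$. This proves (15).

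*Conclusion.* Each of the $R$ rank-one matrices has entries at most $g$. By taking level sets of its two factors, we can write it as $g$ times a convex combination of indicator matrices of rectangles. Since $\eta(\xi)$ is uniform, (13) and (15) give

$$1\le2Rg\,4^gN^{-r/4}.$$

For large $r$ we have $N^{r/8}\ge g^{2r}\ge4g\,4^g$. Hence $R\ge2N^{r/8}\ge N^{r/8}+1$. □

**Theorem 13** *There is an absolute constant $\varepsilon>0$ such that, whenever $1<\rho\le T^{1/200}$,*

$$\operatorname{xc}(\operatorname{conv}(X))\ge T^{\varepsilon\kappa}.$$

*The bound already holds for the face on which all final stocks are zero. If also $P\le T$, then*

$$\operatorname{xc}(\operatorname{conv}(X))=T^{\Theta(\min\{P,\ 1+\log_\mu T\})},$$

*with absolute constants in the exponent.*

**Proof:** The setup variables of one item map this face onto $[0,1]^T$. This gives the lower bound when $\kappa$ is below any chosen constant. So assume that $\kappa$ is large. By (6), $\kappa\le1+T^{1/200}\ln T$. Hence $T$ is large and $\kappa\le T^{1/170}$.

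Take $r=\lfloor\kappa/1000\rfloor$ and $N=\lfloor T^{1/10}\rfloor$. Then $g^{16}\le\kappa^{16}\le N$. System (12) has $m\le\kappa/8$ rows, so $m+1\le P$ and $\mu^{m+1}\le\mu^{(\kappa-1)/4}\le T^{1/4}$. Also $\gamma\le\rho+\mu=\rho\mu$. Consequently

$$3\gamma\mu^m(a+n+m)\le3\rho\,T^{1/4}\,\kappa\,T^{2/5}\le T.$$

By Proposition 4, $Q(r,N)$ is an affine image of a face with zero final stocks. Lemma 12 gives the lower bound $N^{r/8}=T^{\Omega(\kappa)}$. The upper bound is Proposition 11. □

**Corollary 14** *Fix $t,d,c$. The maximum of $\operatorname{xc}(\operatorname{conv}(X(P,T)))$ over $P,T\le n$ is polynomial in $n$ if $c\le t+d$, and is $n^{\Theta(\log n)}$ if $c>t+d$.*

**Corollary 15** *If $c\ge P(t+d)+d$ and $\rho\le T^{1/400}$, then $\operatorname{xc}(\operatorname{conv}(X_0(P,T)))=T^{\Theta(P)}$.*

**Proof:** Here $P+1\le\rho\le T^{1/400}$. The upper bound holds because $\operatorname{conv}(X_0)$ is a face of $\operatorname{conv}(X)$. For the lower bound, apply Theorem 13 with the horizon $\lfloor T/(P+1)\rfloor\ge\sqrt T$. For that horizon, (6) gives $\kappa=P$. By Lemma 5, its face with zero final stocks is a projection of a face of $\operatorname{conv}(X_0(P,T))$. □

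## 5 Reformulations for Short Horizons

Relaxations used in cutting plane algorithms have many items and few periods. We show that the exponent $O(T)$ in Proposition 11 is necessary in this range, and then we return to PIC.

**Proposition 16** *For all $t\ge0$, $d>0$ and $P\ge2$, and all $T\le P^{1/100}$, there is a capacity $c$ for which $\operatorname{xc}(\operatorname{conv}(X))=P^{\Theta(T)}$.*

**Proof:** Only the lower bound is needed. For bounded $T$, take $c$ large and project onto the cube of setup variables. Otherwise let $r=\lfloor T/800\rfloor$, $N=\lfloor P^{1/5}\rfloor$ and $B=(N+1)^4$. Then $N\ge g^{16}$. By Lemma 12, it suffices to obtain $Q(r,N)$ as an affine image of a face.

By Vizing's theorem, $H$ has a proper edge coloring $\chi:E\to\{0,1,2,3\}$. Encode a labeling by $u_e=\xi_e(N+1)^{\chi(e)}$, and define $u_v$ by

$$u_v+\sum_{e\in\delta(v)}u_e=B,\qquad v\in V. \tag{16}$$

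For $l\in E\cup V$, let $L_l\subseteq[B-1]$ be the set of possible values of $u_l$. The value $u_v$ determines the three labels at $v$. So it is enough to generate the indicators of the values $u_l\in L_l$, subject to (16).

We use $175r+1$ *cycles* of four periods: one for each $l$, one for each equation (16), and a final one. The second period of every cycle but the last is *marked*. Put $Z=125rB$ and

$$c=Z(4d+t)+B(2d+t).$$

We use at most $3Z\le P$ items, of three kinds. All setups not allowed below are fixed to zero, and unused periods are placed at the start.

*Fillers.* There are $Z$ of these. They may be set up only in the second period of each cycle, which they must enter without stock. Each therefore uses $4d+t$ in every marked period.

*Unit items.* There are $B-1$ for each $l$. They may be set up in the first and fourth periods of every cycle. They may also be set up in the second and third periods of the cycle of $l$, and of the cycles of the equations containing $u_l$.

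Let $\tau_1<\dots<\tau_k$ be the allowed periods of such an item, and put $\tau_{k+1}=T+1$. Set the valid inequalities

$$s_{\tau_j-1}\ge d(\tau_{j+1}-\tau_j)(1-y_{\tau_j})$$

to equality. Then $y_{\tau_j}+y_{\tau_{j+1}}\ge1$ is valid for $j<k$, and we set it to equality too. The setups now alternate. Let $\beta$ be the common value of $y_{\tau_j}$ for even $j$. In each marked period where it is allowed, the item uses exactly $(2d+t)\beta$. Let $u_l=\sum_{j=1}^{B-1}\beta_j$ be the sum of these bits over the unit items of $l$.

*Selectors.* There is one for each $l$ and $\alpha\in L_l$. It may be set up only in the marked period of the cycle of $l$. Write $x^\alpha,y^\alpha$ for its variables there.

Make (3) tight in every marked period. In the equation cycles this gives (16). In the cycle of $l$ it gives

$$\sum_\alpha(x^\alpha+ty^\alpha)=(B-u_l)(2d+t)>0.$$

Hence $\sum_\alpha y^\alpha\ge1$ is valid, and we set it to equality. The linear expression $\omega^\alpha=By^\alpha-(x^\alpha+ty^\alpha)/(2d+t)$ now equals $u_ly^\alpha$. If $\bar\alpha$ is the selected value, then

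$$\sum_{j=1}^{B-1}(2j-1)\beta_j-\sum_\alpha\left(2\alpha\omega^\alpha-\alpha^2y^\alpha\right)\ge(u_l-\bar\alpha)^2\ge0.$$

Setting the left-hand side to zero forces $u_l=\bar\alpha$.

Conversely, take any solution of (16) with $u_l\in L_l$. Set the first $u_l$ bits of $l$ to one, and let selector $u_l$ fill its marked period. Give the selectors and the unused items ample initial stock. The lots of fillers and unit items can all be taken at most $4d$. At most $Z$ items are set up in an unmarked period, so (3) holds there. Thus the selectors' setup variables take exactly the required values. □

Now let $T=1$ and $M=\lfloor c/(t+d)\rfloor$. For $0\le m<M<j\le P$, define a point $\pi(m,j)$ of $X$ as follows. Items $1,\dots,m$ are produced at demand, and item $j$ takes the remaining capacity. These items have no initial stock. Every other item has no setup and initial stock $d$. The formulation of Miller et al. [2001] has size $O(PM)$, and it describes a polyhedron that contains these points and lies in $\operatorname{conv}(X)$.

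**Proposition 17** *Let $T=1$ and $2\le M<P$. Every polyhedron $Q\subseteq\operatorname{conv}(X)$ that contains all the points $\pi(m,j)$ has $\operatorname{xc}(Q)\ge(M-1)(P-M)-1$.*

**Proof:** Put $e=t+d$. For $0\le k\le M-2$ and $S\subseteq\{M+1,\dots,P\}$, consider

$$\frac ed\sum_{i\le k}s^i_0+\sum_{j\in S}\left((c-t-ke)y^j-x^j\right)\ge0.$$

This is a variant of the reverse cover inequalities of Miller et al. [2001]. It clearly holds if no item of $S$ is set up. Otherwise it follows from (3) and the inequalities $(e/d)s^i_0\ge e-x^i-ty^i$.

The slack of inequality $(k,S)$ at $\pi(m,j)$ is $e(m-k)^+$ if $j\in S$, and $e(k-m)^+$ if $j\notin S$. Call this entry *special* if $j\in S$ and $m=k+1$. There are $(M-1)(P-M)2^{P-M-1}$ special entries, and all are positive.

Consider a rectangle of positive entries, and suppose that $u$ of its columns contain special entries of the rectangle. These columns have distinct indices $j$. Indeed, if $(m,j)$ and $(m',j)$ were two of them with $m<m'$, the row of a special entry of the second would have a zero in the first.

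Now fix one of the $u$ columns. A special entry in it has a prescribed $k$. Positivity in all $u$ columns then prescribes, for each of the $u$ indices $j$, whether $j\in S$. So the rectangle has at most $u2^{P-M-u}\le2^{P-M-1}$ special entries.

The supports of the rank-one terms are rectangles of positive entries that cover all special entries. There must therefore be at least $(M-1)(P-M)$ terms. □

With $M=\lfloor P/2\rfloor$, this shows that the size $O(P^2)$ obtained for PIC cannot be improved.

## 6 Conclusions and Future Directions

We have classified the multi-period version of PIC for every fixed demand, setup time and capacity. The model has a polynomial algorithm and a compact formulation when no lot can exceed one period's demand. Once a lot can do so, by however little, exact formulations need size $n^{\Theta(\log n)}$ in the worst case. Under ETH, algorithms for rational data need time of the same order. The logarithm comes from the preceding inventory. Without it, feasibility forces $P\le c/(t+d)$, and the size is $T^{\Theta(P)}$ in the range of Corollary 15.

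Several questions remain. Our hard objective functions vary with both the item and the period, and we do not know what happens with stationary or Wagner–Whitin costs. We have determined exponents only up to constant factors, and the exact worst-case exponent of $P$ for two periods would be of interest for cutting plane methods. Finally, our lower bounds concern exact formulations. They leave open whether formulations of polynomial size can approximate MPIC well.
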